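\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sv}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cc}{\mathfrak{c}}
\DeclareMathOperator{\card}{card}

\title{Localizing the Universal Glivenko-Cantelli Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a separable uniformly bounded class $\F$ of measurable functions on
a standard space. We show that four numbers coincide at each individual
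probability measure $\mu$:
\begin{enumerate}
\item the upper limit, as $\nu\to\mu$ setwise, of the asymptotic error in the
uniform law of large numbers under $\nu$;
\item the scale above which the $L^1(\mu)$-bracketing numbers of $\F$ are finite;
\item twice the upper limit, as $\nu\to\mu$, of the corresponding scale for
$L^1(\nu)$-covering numbers;
\item a $\mu$-averaged gap of Boolean $\sigma$-independent sequences in $\F$.
\end{enumerate}
Van Handel's characterization of universal Glivenko-Cantelli classes concerns
the case where these vanish for all $\mu$. The identity persists within any
$G_\delta$ set of Radon measures that is stable under bounded changes of
density. On an arbitrary measurable space, we characterize the sets of
measures within which the first three numbers agree for all such classes.
We also answer van Handel's question on counterexamples in nonstandard spaces.
In ZFC there is a countable universal Glivenko-Cantelli class of sets with no
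Boolean $\sigma$-independent sequence and with infinite bracketing numbers for
some measure. In contrast, the universal Glivenko-Cantelli property excludes
such sequences from bounded classes on all measurable spaces if and only if
the power set of $\mathbb{R}$ carries a diffuse probability measure.
\end{abstract}

\section{Main results}
\label{sec:intro}

In this paper a \emph{class} is a nonempty uniformly bounded family $\F$ of
measurable functions on a measurable space $(X,\X)$ that is \emph{separable}:
some countable subfamily is dense in $\F$ for pointwise convergence. Given a
probability measure $\mu$, we write $\mu_n$ for the empirical measure of the
first $n$ terms of an i.i.d.\ sequence with law $\mu$. A \emph{bracket} is a
set $[g,g']=\{f:g\le f\le g'\text{ everywhere}\}$ with $g\le g'$ measurable,
and its \emph{size} is $\mu(g'-g)$. The least number of brackets of size at
most $\varepsilon$ that cover $\F$ is $N_{[]}(\F,\varepsilon,\mu)$. The least
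number of $L^1(\mu)$-balls of radius $\varepsilon$, with arbitrary centers,
that cover $\F$ is $N(\F,\varepsilon,\mu)$. A sequence $(f_i)_{i\in\mathbb N}$
is \emph{Boolean $\sigma$-independent on $P\subseteq X$ at levels
$\alpha<\beta$} if for each $I\subseteq\mathbb{N}$ some $x\in P$ has
$f_i(x)<\alpha$ for all $i\in I$ and $f_i(x)>\beta$ for all $i\notin I$.

Van Handel \cite[Theorem 1.3]{vH} proved that if $(X,\X)$ is standard, that
is, isomorphic to a Polish space with its Borel sets, then four properties of
a class are equivalent:
\begin{enumerate}
\item $\sup_{f\in\F}|\mu_n(f)-\mu(f)|\to0$ a.s.\ for every $\mu$
(the \emph{universal Glivenko-Cantelli property}).
\item $N_{[]}(\F,\varepsilon,\mu)$ is finite for all $\varepsilon>0$ and all $\mu$.
\item $N(\F,\varepsilon,\mu)$ is finite for all $\varepsilon>0$ and all $\mu$.
\item No sequence in $\F$ is Boolean $\sigma$-independent on $X$ at any levels.
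\end{enumerate}
This theorem involves all measures at once. It gives no bracketing bound for
a class that is Glivenko-Cantelli throughout a statistical model but not
outside it, and conditions 1--3 are inequivalent when a single $\mu$ is
fixed. Our aim is to show that the theorem nevertheless comes from an exact
identity that holds at each measure separately, and to find the models and
the spaces in which this identity is valid. We first attach a number to each
of the four conditions.

\begin{defn}
\label{defn:numbers}
Let $\F$ be a class and $\mu$ a probability measure. Set
\begin{align*}
\Gamma(\mu)&=\inf\Big\{c:\limsup_{n\to\infty}\sup_{f\in\F}
|\mu_n(f)-\mu(f)|\le c\text{ outside a null set}\Big\},\\
b(\mu)&=\inf\{\varepsilon>0:N_{[]}(\F,\varepsilon,\mu)<\infty\},\\
r(\mu)&=\inf\{\varepsilon>0:N(\F,\varepsilon,\mu)<\infty\},\\
s(\mu)&=\inf_\pi\,\sup\sum_{P\in\pi'}\mu(P)(\beta_P-\alpha_P).
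\end{align*}
In the last line $\pi$ runs over the finite measurable partitions of $X$. The
supremum is over all $\pi'\subseteq\pi$ (possibly empty) and levels
$\alpha_P<\beta_P$ for which a single sequence in $\F$ is Boolean
$\sigma$-independent on every $P\in\pi'$ at levels $\alpha_P<\beta_P$.
\end{defn}

A \emph{model} is any nonempty set $\M$ of probability measures on $(X,\X)$.
Measures carry the \emph{setwise topology}, generated by the maps
$\nu\mapsto\nu(B)$, $B\in\X$. For $\mu\in\M$, the notation
$\limsup_{\M\ni\nu\to\mu}\Phi(\nu)$ means
$\inf_U\sup_{\nu\in U\cap\M}\Phi(\nu)$, where $U$ runs over the
neighborhoods of $\mu$.

\begin{defn}
\label{defn:adm}
Let $X$ be a Hausdorff space. Let $\X$ be its Borel $\sigma$-field, or the
$\sigma$-field of sets measurable for all Radon probability measures, or, if
$X$ is compact, its Baire $\sigma$-field. Let $\R$ consist of the
restrictions to $\X$ of the (completed) Radon probability measures. A model
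$\M\subseteq\R$ is \emph{admissible} if it is a $G_\delta$ subset of $\R$ and
contains every probability measure that has a bounded density with respect
to one of its members.
\end{defn}

The basic example is the set of all probability measures on a standard
space. Our main result is new already in that case.

\begin{thm}
\label{thm:main}
Let $\F$ be a separable uniformly bounded class and $\M$ an admissible model.
Then for every $\mu\in\M$
\begin{equation}
\label{eq:main}
\limsup_{\M\ni\nu\to\mu}\Gamma(\nu)\;=\;b(\mu)\;=\;
2\limsup_{\M\ni\nu\to\mu}r(\nu),
\end{equation}
and the common value is $s(\mu)$.
\end{thm}

Thus $b$ is the upper semicontinuous envelope of both $\Gamma$ and $2r$. In
particular, $\F$ has finite bracketing numbers under one given $\mu$ precisely
when its Glivenko-Cantelli error under $\nu$ tends to zero as $\nu$
approaches $\mu$. Taking suprema in Theorem \ref{thm:main} gives a version of
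van Handel's theorem relative to a model.

\begin{cor}
\label{cor:model}
Under the hypotheses of Theorem \ref{thm:main},
$\sup_\M\Gamma=\sup_\M b=2\sup_\M r=\sup_\M s$. In particular, these
conditions are equivalent:
\begin{enumerate}
\item[$1_\M$.] $\F$ is $\mu$-Glivenko-Cantelli, that is, $\Gamma(\mu)=0$, for all $\mu\in\M$.
\item[$2_\M$.] $N_{[]}(\F,\varepsilon,\mu)<\infty$ for all $\varepsilon>0$ and $\mu\in\M$.
\item[$3_\M$.] $N(\F,\varepsilon,\mu)<\infty$ for all $\varepsilon>0$ and $\mu\in\M$.
\item[$4_\M$.] $s(\mu)=0$ for all $\mu\in\M$.
\end{enumerate}
\end{cor}

By the usual bracketing argument, $1_\M$ therefore implies the uniform law of
large numbers for every stationary ergodic sequence with marginal in $\M$.

On $\mathbb{R}^d$, the measures that vanish on all hyperplanes form an
admissible model, and so do the measures that vanish on all Borel sets of
packing dimension less than $d$ (Appendix \ref{app:models}). For $d\ge2$ the
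closed convex sets are Glivenko-Cantelli throughout the latter model
\cite{Rao}, but not universally. Admissibility also reaches beyond standard
spaces, since the model of all probability measures is admissible whenever
it equals $\R$. This is so for universally measurable subsets of Polish
spaces, with their Borel or universally measurable sets, and for compact
spaces with their Baire sets. The last case includes arbitrary products of
standard spaces, such as $\mathbb{R}^T$ with the cylinder $\sigma$-field,
because each factor is Borel isomorphic to a compact metric space.

Some hypothesis on the model is needed: if packing dimension is replaced by
Hausdorff dimension above, Corollary \ref{cor:model} becomes false. We will
deduce \eqref{eq:main} from a necessary and sufficient condition that is valid
on every measurable space and makes no reference to function classes.

\begin{defn}
\label{defn:sieve}
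Let $A\in\X$ have $\mu(A)>0$ and contain no atom of $\mu$. A
\emph{$\mu$-sieve on $A$} is a collection $\Sv$ of finite families of disjoint
measurable subsets of $A$ with the following property: for any disjoint
$\mu$-nonnull sets $B_1,\dots,B_p\subseteq A$, there is
$\{C_1,\dots,C_p\}\in\Sv$ with $C_i\subseteq B_i$ and $\mu(C_i)>0$ for all
$i$. The mass of a probability measure $\nu$ that is \emph{retained} by $\Sv$ is
$$
m(\Sv,\nu)=\inf_{\eta>0}\ \sup_{\sigma\in\Sv}\
\sum_{C\in\sigma:\,\nu(C)\le\eta}\nu(C)\ \le\ \nu(A).
$$
\end{defn}

\begin{thm}
\label{thm:sieve}
Let $\M$ be any model on any measurable space.
\begin{enumerate}
\item[(a)] Conditions $1_\M$, $2_\M$, $3_\M$ are equivalent for every
separable uniformly bounded class if and only if, for every $\mu\in\M$ and
every $\mu$-sieve $\Sv$, some $\nu\in\M$ has $m(\Sv,\nu)>0$.
\item[(b)] Fix $\mu\in\M$. Identity \eqref{eq:main} holds for every separable
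uniformly bounded class if and only if
$\limsup_{\M\ni\nu\to\mu}m(\Sv,\nu)=\mu(A)$ whenever $\Sv$ is a $\mu$-sieve
on a set $A$.
\end{enumerate}
\end{thm}

When $\M$ consists of all probability measures, part (a) describes exactly the
measurable spaces on which conditions 1--3 are equivalent.

It remains to discuss condition 4 on nonstandard spaces. Under additional
set-theoretic axioms, \cite[Appendix C]{vH} gives counterexamples to
$1,3\Rightarrow4$ and to $4\Rightarrow2$, and leaves open whether such axioms
are needed. The next two theorems answer this question, with opposite answers
in the two cases. Write $\Omega=\{0,1\}^{\mathbb{N}}$ and $\cc=2^{\aleph_0}$.
A measure is \emph{diffuse} if it vanishes on points. A subset of a Polish
space is \emph{universally null} if it is null for all diffuse Borel
probability measures.

\begin{thm}
\label{thm:four}
On a given measurable space, each of the implications $1\Rightarrow4$,
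$2\Rightarrow4$, $3\Rightarrow4$ holds for all separable uniformly bounded
classes if and only if
\begin{itemize}
\item[\rm(L)] every measurable surjection $g:X\to\Omega$ maps some probability
measure to a diffuse measure.
\end{itemize}
Moreover:
\begin{enumerate}
\item[(a)] All measurable spaces satisfy {\rm(L)} if and only if the power set
of $\mathbb{R}$ carries a diffuse probability measure.
\item[(b)] All separable metric spaces, with their Borel sets, satisfy
{\rm(L)} if and only if no universally null subset of $[0,1]$ has cardinality
$\cc$. The same condition is necessary and sufficient for $[0,1]$ with its
universally measurable sets to satisfy {\rm(L)}.
\item[(c)] Analytic subsets of Polish spaces with their Borel sets, and
compact Hausdorff spaces with their Baire sets, satisfy {\rm(L)}. On these
spaces, and so on all products of standard spaces, conditions 1--4 are
equivalent.
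\end{enumerate}
\end{thm}

Solovay \cite{Sol} showed that the existence of a measure as in (a) is
consistent with ZFC if a measurable cardinal is. Under that consistency
assumption, ZFC cannot produce a counterexample to $1,3\Rightarrow4$. The
condition in (b) is consistent relative to ZFC alone, by a result of Laver
(see \cite{LNS,Mil}). For universally measurable functions on $[0,1]$,
Corollary \ref{cor:model} gives
$4\Rightarrow1\Leftrightarrow2\Leftrightarrow3$ outright, and (b) decides the
remaining implication.

\begin{thm}
\label{thm:zfc}
In ZFC, there is a measurable space with two countable classes of indicator
functions $\F$ and $\F'$ such that $\F$ satisfies conditions 1, 3 and 4 but
not 2, while $\F'$ satisfies 3 but not 1. The implication $4\Rightarrow2$
fails even on a separable metric space with its Borel sets.
\end{thm}

We leave open whether ZFC yields a counterexample to $1\Rightarrow2$ on a
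separable metric space, or one to $4\Rightarrow3$ on any space. Separability
of $\F$ is assumed throughout; the examples in \cite[section 1]{vH} show that
it cannot simply be dropped.

Let us indicate what is borrowed and what is added. For a fixed measure, the
Glivenko-Cantelli property was characterized by Talagrand \cite{Tal87,Tal96}
through shattering of almost all samples. Finite bracketing was related to
uniformity under setwise convergence by Stute \cite{Stu} and Tops{\o}e
\cite{Top}, and appears in vector integration as the Bourgain property
\cite{CR}. For continuous functions on a compact space and all Radon
measures, the equivalence of 1, 3 and 4 goes back to \cite{Tal84}, and the
link between 3 and 4 to Bourgain, Fremlin and Talagrand \cite{BFT}. Optimal
scales for convergence that is \emph{uniform} over all measures were found by
Aiyer et al.\ \cite{AMMSW}; they are governed by the fat-shattering dimension
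and do not depend on a base measure.

Our starting point, Lemma \ref{lem:levels}, adapts van Handel's construction
of a weakly dense set \cite[section 2]{vH}, which in turn draws on
\cite{AN10,BFT}. We let the two levels depend on the point, an idea familiar
from fat-shattering and from \cite{Tal96}, so that nothing is lost in the
constants. The main change comes afterwards. In \cite{vH} the measure that
violates the law of large numbers is produced by a section theorem, with no
control on its relation to $\mu$. Here the class is first replaced by a
sieve, and the measure is then found by a category argument among finitely
additive measures. This allows us to keep it close to $\mu$ and inside the
model. (Category is used in \cite{AN14} for a related purpose, in the group of
transformations that preserve a fixed measure.) A converse construction turns
every sieve back into a class, which is why Theorem \ref{thm:sieve} is an
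equivalence.

Section \ref{sec:sieve} proves Theorem \ref{thm:sieve}, and section
\ref{sec:main} derives Theorem \ref{thm:main} from it. Sections
\ref{sec:four} and \ref{sec:zfc} treat Theorems \ref{thm:four} and
\ref{thm:zfc}. The examples of models are verified in Appendix
\ref{app:models}. The four numbers of Definition \ref{defn:numbers} scale in
the same way under increasing affine maps of the range, so in the proofs all
functions in $\F$, and all endpoints of brackets, take values in $[0,1]$.

\section{Proof of Theorem \ref{thm:sieve}}
\label{sec:sieve}

Here $(X,\X)$ is an arbitrary measurable space. Partitions are finite and
measurable, and $\mu(h\,|\,B)=\mu(h\one_B)/\mu(B)$. The upper bounds in
\eqref{eq:main} are classical.

\begin{lem}
\label{lem:upper}
For every class, $\Gamma\le b$ and $2r\le b$, and $b$ is upper semicontinuous.
\end{lem}

\begin{proof}
Cover $\F$ by finitely many brackets of $\mu$-size at most $\varepsilon$. If
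$f$ lies in the bracket $[g,g']$, then
$$
|\mu_n(f)-\mu(f)|\le|\mu_n(g)-\mu(g)|+|\mu_n(g')-\mu(g')|+\varepsilon,
$$
so $\Gamma(\mu)\le\varepsilon$. Also $\mu(|f-(g+g')/2|)\le\varepsilon/2$, so
$2r(\mu)\le\varepsilon$. Finally, the size $\nu(g'-g)$ of each bracket is a
setwise continuous function of $\nu$.
\end{proof}

\subsection{From a class to a sieve}

\begin{lem}
\label{lem:levels}
Let $\F$ be a class and $\mu$ a probability measure. There are measurable
functions $0\le l\le u\le1$ with $\mu(u-l)\ge b(\mu)$ and the following
property. For any $\delta>0$ and nonnull sets $B_1,\dots,B_p$, some $f\in\F$
satisfies
$$
\mu(B_i\cap\{f>u-\delta\})>0\quad\text{and}\quad
\mu(B_i\cap\{f<l+\delta\})>0\qquad\text{for all }i.
$$
\end{lem}

\begin{proof}
Let $\F_0$ be countable and dense in $\F$. For a partition $\pi$, let
$u_{\pi,f}$ and $l_{\pi,f}$ equal the essential supremum and infimum of $f$
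on each nonnull cell, and zero on null cells. We first check that
\begin{equation}
\label{eq:osc}
c_\pi:=\sup_{f\in\F_0}\mu(u_{\pi,f}-l_{\pi,f})\ge b(\mu).
\end{equation}
Outside one null set, $l_{\pi,f}\le f\le u_{\pi,f}$ for all $f\in\F_0$. Round
these bounds outward to multiples of $1/k$, and replace them by $0$ and $1$
on the null set. This gives finitely many brackets of size at most
$c_\pi+2/k$ that cover $\F_0$. Their union is pointwise closed, so it
contains $\F$. Letting $k\to\infty$ proves \eqref{eq:osc}.

Direct the pairs $\tau=(\pi,k)$ by refinement of $\pi$ and increase of $k$.
By \eqref{eq:osc} we can choose $f_\tau\in\F_0$ so that
$u_\tau=u_{\pi,f_\tau}$ and $l_\tau=l_{\pi,f_\tau}$ satisfy
$\mu(u_\tau-l_\tau)\ge b(\mu)-1/k$. Along a subnet, $u_\tau\to u$ and
$l_\tau\to l$ weakly in $L^2(\mu)$. Then $\mu(u-l)\ge b(\mu)$, and we may
choose versions with $0\le l\le u\le1$ everywhere.

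Given $\delta$ and the $B_i$, shrink each $B_i$ to a nonnull set on which $u$
and $l$ vary by at most $\delta/2$. Far enough along the subnet, every $B_i$
is a union of cells of $\pi$, and
$$
\mu(u_\tau\,|\,B_i)>\mu(u\,|\,B_i)-\tfrac\delta2\ge\sup_{B_i}u-\delta,\qquad
\mu(l_\tau\,|\,B_i)<\mu(l\,|\,B_i)+\tfrac\delta2\le\inf_{B_i}l+\delta.
$$
The essential supremum of $f_\tau$ on $B_i$ is then at least
$\mu(u_\tau\,|\,B_i)$, and its essential infimum is at most
$\mu(l_\tau\,|\,B_i)$. So $f=f_\tau$ has the required property.
\end{proof}

The next proposition bounds $\Gamma(\nu)$ and $r(\nu)$ from below for
\emph{all} $\nu$, including those singular to $\mu$.

\begin{prop}
\label{prop:lower}
Let $\F$ be a class with $b(\mu)>3\delta>0$. There are a $\mu$-sieve $\Sv$ on
a set $A$ and a bounded measurable function $h$ with
$\mu(h)\ge b(\mu)-3\delta$ such that, for every probability measure $\nu$,
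$$
\min\{\Gamma(\nu),2r(\nu)\}\ \ge\
w(\nu):=\max\{\delta\,m(\Sv,\nu),\ \nu(h)-\nu(A)+m(\Sv,\nu)\}.
$$
\end{prop}

\begin{proof}
With $l,u$ as in Lemma \ref{lem:levels}, put $A=\{u-l>3\delta\}$ and
$h=(u-l-2\delta)\one_A$. Then $\mu(A)>0$ and $\delta\one_A\le h\le\one_A$.
Since $h\ge u-l-3\delta$, we have $\mu(h)\ge b(\mu)-3\delta$. Within $A$ the
sets $\{f>u-\delta\}$ and $\{f<l+\delta\}$ are disjoint, so the lemma also
shows that $A$ contains no atom of $\mu$.

Let $\Sv$ consist of the finite families $\sigma$ of disjoint measurable
subsets of $A$ such that for each $I\subseteq\sigma$ there is $f_I\in\F$ with
$$
f_I>u-\delta\ \text{ on every }C\in I,\qquad
f_I<l+\delta\ \text{ on every }C\in\sigma\setminus I.
$$
These inequalities are required at all points. To see that $\Sv$ is a sieve,
start from disjoint nonnull $B_1,\dots,B_p\subseteq A$ and run through the
$2^p$ subsets of $\{1,\dots,p\}$. At each step apply Lemma \ref{lem:levels} to
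the current sets, and intersect the $i$th set with $\{f>u-\delta\}$ or
$\{f<l+\delta\}$ according as $i$ belongs to the subset or not. The final sets
are nonnull and form a member of $\Sv$.

Now fix $\nu$ and $\eta>0$. As $\Sv$ is closed under passing to subfamilies,
there is $\sigma\in\Sv$ whose members have $\nu$-mass at most $\eta$ and whose
union $W$ has $\nu(W)\ge m(\Sv,\nu)-\eta$. From $\delta\one_A\le h\le\one_A$
we get
\begin{equation}
\label{eq:hW}
\nu(h\one_W)\ge\max\{\delta\nu(W),\ \nu(h)-\nu(A\setminus W)\}\ge w(\nu)-\eta.
\end{equation}

\emph{The bound on $\Gamma$.} Draw $n$ independent points from $\nu$, and let
$I$ be the set of members of $\sigma$ that contain a sample point. The random
variable $Z_n=\nu_n(f_I)-\nu(f_I)$ is measurable and bounded by one. The
members of $I$ have total mass at most $n\eta$, so
$$
\nu_n(f_I\one_W)-\nu(f_I\one_W)\ge
\nu_n((u-\delta)\one_W)-\nu((l+\delta)\one_W)-n\eta.
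$$
The right side has mean $\nu(h\one_W)-n\eta$.

We know nothing about $f_I$ on $W^c$, but that set contributes little on
average. It contributes nothing if $\nu(W^c)=0$. Otherwise, condition on the
indices and values of the sample points that fall in $W$. This determines
$I$, and the other points are i.i.d.\ with law $\nu(\,\cdot\,|\,W^c)$. Hence
$\nu_n(f_I\one_{W^c})-\nu(f_I\one_{W^c})$ has conditional mean
$(\nu_n(W^c)-\nu(W^c))\,\nu(f_I\,|\,W^c)$, whose expectation is at least
$-n^{-1/2}$. Choosing $\eta=n^{-2}$ and a corresponding $\sigma$ for each $n$,
we obtain from \eqref{eq:hW}
$$
\mathbf{E}Z_n\ge w(\nu)-n^{-2}-n^{-1}-n^{-1/2}.
$$
Since $\limsup_nZ_n\le\Gamma(\nu)$ a.s., Fatou's lemma applied to $1-Z_n$
gives $\Gamma(\nu)\ge w(\nu)$.

\emph{The bound on $r$.} Let $g_1,\dots,g_N$ be centers of $\varepsilon$-balls
in $L^1(\nu)$ that cover $\F$. By truncation we may assume $0\le g_j\le1$.
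Let $I$ now be a uniformly random subset of $\sigma$. Then
$$
\nu(|f_I-g_j|)\ge Y_j:=\sum_{C\in I}\nu((u-\delta-g_j)\one_C)
+\sum_{C\in\sigma\setminus I}\nu((g_j-l-\delta)\one_C).
$$
Each $Y_j$ has mean $\nu(h\one_W)/2$. It is a sum of independent terms
indexed by $C\in\sigma$, and the two possible values of each term differ by
at most $2\nu(C)$. Its variance is therefore at most
$\sum_C\nu(C)^2\le\eta$. Consequently
$$
\varepsilon\ge\mathbf{E}\min_jY_j\ge\tfrac12\nu(h\one_W)-\sqrt{N\eta}.
$$
By \eqref{eq:hW}, letting $\eta\to0$ gives $2\varepsilon\ge w(\nu)$.
\end{proof}

\subsection{From a sieve to a class}

\begin{prop}
\label{prop:converse}
For every $\mu$-sieve $\Sv$ on $A$ there is a countable class with
$b(\mu)\ge\mu(A)$ and $2r(\nu)\le m(\Sv,\nu)$ for all probability measures
$\nu$.
\end{prop}

\begin{proof}
For a partition $\pi$, let $\mathcal{G}(\pi)$ consist of the functions obtained
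as follows. Take $\sigma\in\Sv$ such that each member lies in a cell of $\pi$,
assign the value $0$ or $1$ to each member, and use the value $1/2$ elsewhere.
Put $\varepsilon_k=\mu(A)\,k/(k+1)$. We claim that some finite subset of
$\mathcal{G}(\pi)$ cannot be covered by $k$ brackets of $\mu$-size at most
$\varepsilon_k$.

Suppose otherwise. By compactness of $\{1,\dots,k\}^{\mathcal{G}(\pi)}$, we can
color $\mathcal{G}(\pi)$ with $k$ colors so that
$\mu(\max E-\min E)\le\varepsilon_k$ for every nonempty finite monochromatic
set $E$. For each color $j$ that occurs, let $g_j^+$ and $g_j^-$ be the
supremum and infimum of its functions in the lattice $L^1(\mu)$. These are
attained by countable subfamilies. So they take values in $\{0,1/2,1\}$, and
$\mu(g_j^+-g_j^-)\le\varepsilon_k$.

Consider the partition generated by $\pi$, $A$ and all the $g_j^\pm$, and let
$P_1,\dots,P_p$ be its nonnull cells inside $A$. Split each $P_i$ into two
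nonnull sets and apply the sieve property to these $2p$ sets. We obtain
$f\in\mathcal{G}(\pi)$ that takes both values $0$ and $1$ on nonnull subsets
of every $P_i$. If $f$ has color $j$, then $g_j^+=1$ and $g_j^-=0$ on every
$P_i$. Thus $\mu(g_j^+-g_j^-)\ge\mu(A)>\varepsilon_k$, and this contradiction
proves the claim.

Starting from $\pi_1=\{X\}$, let $\F_k\subseteq\mathcal{G}(\pi_k)$ be a finite
set given by the claim, and let $\pi_{k+1}$ be generated by $\pi_k$ and
$\F_k$. The class $\F=\bigcup_k\F_k$ has $b(\mu)\ge\mu(A)$.

Fix $\nu$ and $\eta>0$, and let $m_\eta$ be the supremum over $\sigma$ in the
definition of $m(\Sv,\nu)$. Let $H_k$ be the union of the cells of $\pi_k$ of
$\nu$-mass greater than $\eta$. These sets decrease to a set $H$. At most
$1/\eta$ cells of $\pi_k$ meet $H$, so the partitions induced on $H$ are
eventually constant in $k$. It follows that there are only finitely many
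functions $\tilde f=f\one_H+\frac12\one_{H^c}$ with $f\in\F$. If $f\in\F_k$ is
built from $\sigma$, then all members of $\sigma$ of mass greater than $\eta$
lie in $H_k$, and so
$$
2\nu(|f-\tilde f|)=\nu\Big(\bigcup\sigma\setminus H\Big)
\le m_\eta+\nu(H_k\setminus H).
$$
Each $\F_k$ is finite and $\nu(H_k\setminus H)\to0$. Hence $2r(\nu)\le m_\eta$
for every $\eta>0$.
\end{proof}

\subsection{Completion of the proof}

(a) By Lemma \ref{lem:upper}, $2_\M$ implies $1_\M$ and $3_\M$. Assume the
sieve condition. If $2_\M$ fails, then $b(\mu)>0$ for some $\mu\in\M$. The
sieve of Proposition \ref{prop:lower} retains positive mass from some
$\nu\in\M$, so $\Gamma(\nu)>0$ and $r(\nu)>0$. Thus $1_\M$ and $3_\M$ fail.
Conversely, if some $\mu\in\M$ has a sieve with $m(\Sv,\nu)=0$ for all
$\nu\in\M$, the class of Proposition \ref{prop:converse} satisfies $3_\M$ but
not $2_\M$.

(b) By Lemma \ref{lem:upper}, the outer terms in \eqref{eq:main} are at most
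$b(\mu)$, which settles the case $b(\mu)=0$. If the sieve condition holds and
$b(\mu)>3\delta>0$, Proposition \ref{prop:lower} shows that both are at least
$$
\limsup_{\M\ni\nu\to\mu}\{\nu(h)-\nu(A)+m(\Sv,\nu)\}=\mu(h)\ge b(\mu)-3\delta.
$$
Letting $\delta\to0$ gives \eqref{eq:main}. Conversely, \eqref{eq:main} for the
class of Proposition \ref{prop:converse} yields
$$
\mu(A)\le b(\mu)=2\limsup_{\M\ni\nu\to\mu}r(\nu)
\le\limsup_{\M\ni\nu\to\mu}m(\Sv,\nu)\le\mu(A).
$$
This proves Theorem \ref{thm:sieve}. \qed

\section{Proof of Theorem \ref{thm:main}}
\label{sec:main}

Fix an admissible model $\M$ and $\mu\in\M$. In each of the three settings of
Definition \ref{defn:adm}, every set in $\X$ can be approximated from within
in $\mu$-measure by compact sets that belong to $\X$.

\subsection{The identity \eqref{eq:main}}

We use Henry's extension theorem (\cite{Hen}; see also \cite[\S416]{Fre}):
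\emph{if $t$ is a finitely additive probability on an algebra $\A$ of Borel
subsets of a Hausdorff space, and
$t(B)=\sup\{t(K):K\in\A\text{ compact},\ K\subseteq B\}$ for all $B\in\A$,
then $t$ extends to a Radon probability measure.} By Theorem
\ref{thm:sieve}(b), identity \eqref{eq:main} follows from the next result.

\begin{prop}
\label{prop:baire}
Let $\Sv$ be a $\mu$-sieve on $A$. Every neighborhood $U$ of $\mu$ contains a
measure $\nu\in\M$ with $m(\Sv,\nu)=\nu(A)$.
\end{prop}

\begin{proof}
Write $\M=\R\cap\bigcap_kO_k$ with each $O_k$ setwise open. For an algebra
$\A\subseteq\X$, an \emph{$\A$-neighborhood} of a measure $\rho$ is a set
defined by finitely many inequalities $|\nu(B)-\rho(B)|<\varepsilon$ with
$B\in\A$. Let $D(\A)$ be the set of rational convex combinations of the
measures $\mu(\,\cdot\,|\,B)$ with $B\in\A$ nonnull. By admissibility,
$D(\A)\subseteq\M$. Choose a countable algebra $\A$ containing $A$ such that:
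\begin{enumerate}
\item[(i)] $U$ contains an $\A$-neighborhood $U_0$ of $\mu$, and each $O_k$
contains an $\A$-neighborhood $V_{\rho,k}$ of each $\rho\in D(\A)$;
\item[(ii)] each $B\in\A$ is approximated from within in $\mu$-measure by
compact members of $\A$;
\item[(iii)] each nonnull $B\in\A$ inside $A$ splits into two nonnull members
of $\A$;
\item[(iv)] if the sets $B_i$ in Definition \ref{defn:sieve} belong to $\A$,
then the $C_i$ can be chosen in $\A$.
\end{enumerate}
For the sets and measures arising from a given countable algebra, these
requirements are met by adjoining countably many sets. We obtain $\A$ by
repeating this operation and taking the union of the resulting increasing
sequence of algebras.

Let $T$ be the set of finitely additive probabilities on $\A$ that vanish on
its $\mu$-null members. As a closed subset of $[0,1]^\A$, it is compact and
metrizable. The inequalities defining an $\A$-neighborhood also define an open
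subset of $T$, which we denote by the same symbol. For $t\in T$ and a
partition $\pi\subseteq\A$, the measure $\sum_Pt(P)\mu(\,\cdot\,|\,P)$, summed
over the nonnull cells, agrees with $t$ on $\pi$. Hence $D(\A)$ is dense in
$T$. For $B\in\A$ and $k\ge1$, consider the open sets
\begin{align*}
R_{B,k}&=\{t\in T:t(B\setminus K)<1/k
\text{ for some compact }K\in\A,\ K\subseteq B\},\\
V_k&=\textstyle\bigcup_{\rho\in D(\A)}V_{\rho,k},\\
G_k&=\textstyle\bigcup_{\sigma\in\Sv,\,\sigma\subseteq\A}
\{t\in T:t(A\setminus\bigcup\sigma)<1/k,\ t(C)<1/k\text{ for all }C\in\sigma\}.
\end{align*}
The sets $R_{B,k}$ and $V_k$ contain $D(\A)$, so they are dense.

To see that $G_k$ is dense, take $t\in T$ and a partition $\pi\subseteq\A$ in
which $A$ is a union of cells. By (iii) and (iv) there is $\sigma\in\Sv$,
$\sigma\subseteq\A$, consisting of exactly $k+1$ nonnull subsets of each
nonnull cell $P\subseteq A$. Place mass $t(P)/(k+1)$ on each of these subsets,
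and mass $t(P)$ on each nonnull cell $P$ outside $A$, always distributed in
proportion to $\mu$. The resulting measure lies in $G_k$ and agrees with $t$
on $\pi$.

The open set $U_0\subseteq T$ contains $\mu|_\A$. By Baire's theorem, some
$t\in U_0$ belongs to all the sets $R_{B,k}$, $V_k$ and $G_k$. Membership in
the $R_{B,k}$ allows us to apply Henry's theorem to the Borel members of $\A$.
Let $\nu\in\R$ be the measure obtained. Approximation by compact sets gives
$\nu(B)\ge t(B)$ for every $B\in\A$, and passing to complements gives
$\nu=t$ on $\A$. Therefore $\nu\in U$, and $\nu\in O_k$ for all $k$, so that
$\nu\in\M$. Finally, $t\in\bigcap_kG_k$ gives $m(\Sv,\nu)=\nu(A)$.
\end{proof}

\subsection{$s(\mu)\le b(\mu)$}

Let $\varepsilon>b(\mu)$. After rounding endpoints outward on a fine grid, we
can cover $\F$ by finitely many brackets of size at most $\varepsilon$ whose
endpoints are constant on the cells of one partition $\pi$. Suppose $(f_i)$ is
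Boolean $\sigma$-independent on each $P\in\pi'\subseteq\pi$ at levels
$\alpha_P<\beta_P$, and let $[g,g']$ be one of these brackets containing
$f_1$. Then $g<\alpha_P$ and $g'>\beta_P$ on each $P\in\pi'$. Thus
$\sum_{P\in\pi'}\mu(P)(\beta_P-\alpha_P)\le\mu(g'-g)\le\varepsilon$.

\subsection{$s(\mu)\ge b(\mu)$}

We run the compactness argument of \cite[section 3.2]{vH} in all cells at
once. Take $l,u$ from Lemma \ref{lem:levels}, a partition $\pi$, and
$\delta>0$. In each nonnull cell $P$ choose a nonnull set $B_P$ on which
$u-l\ge\mu(u-l\,|\,P)$ and on which $u$ and $l$ vary by at most $\delta$. The
numbers $\alpha_P=\sup_{B_P}l+\delta$ and $\beta_P=\inf_{B_P}u-\delta$ satisfy
$$
\beta_P-\alpha_P\ge\mu(u-l\,|\,P)-4\delta.
$$
Put $K_{P,\varnothing}=B_P$. Given nonnull sets $K_{P,v}$ for all these $P$
and all words $v\in\{0,1\}^{n-1}$, apply Lemma \ref{lem:levels} to them
simultaneously. We obtain $f_n\in\F$ and, by inner regularity, nonnull compact
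sets in $\X$
$$
K_{P,v0}\subseteq K_{P,v}\cap\{f_n<\alpha_P\},\qquad
K_{P,v1}\subseteq K_{P,v}\cap\{f_n>\beta_P\}.
$$
Along any infinite binary word these compact sets decrease, so they have a
common point. Hence $(f_n)$ is Boolean $\sigma$-independent at levels
$\alpha_P<\beta_P$ on every nonnull cell $P$ for which this inequality holds.
Omitting the other cells only increases $\sum_P\mu(P)(\beta_P-\alpha_P)$,
which is at least $b(\mu)-4\delta$. Since $\pi$ and $\delta$ were arbitrary,
Theorem \ref{thm:main} is proved. \qed

\section{Proof of Theorem \ref{thm:four}}
\label{sec:four}

Condition 2 always implies 1 and 3. For the first assertion it is therefore
enough to derive $1,3\Rightarrow4$ from (L), and (L) from $2\Rightarrow4$.

\subsection{(L) implies $1,3\Rightarrow4$}

Suppose $\F$ contains a Boolean $\sigma$-independent sequence at levels
$\alpha<\beta$. Index it as $(f_C)$ by the countably many clopen sets
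$C\subseteq\Omega$. Let $A$ be the set of $x\in X$ for which some
$\omega\in\Omega$ satisfies
$$
f_C(x)>\beta\ \text{ whenever }\omega\in C,\qquad
f_C(x)<\alpha\ \text{ whenever }\omega\notin C.
$$
This $\omega$ is unique, and we call it $g(x)$. The set $A$ is measurable
because the image of $\omega\mapsto(\one_C(\omega))_C$ is compact. The map $g$
is measurable since $g^{-1}(C)=A\cap\{f_C>\beta\}$, and it is onto by
$\sigma$-independence. Extend $g$ by a constant outside $A$. By (L) some $\nu$
has a diffuse image $\rho$ under $g$, and then $\nu(A)=1$.

Given finitely many points of $A$ and $\varepsilon>0$, there is a clopen set
$C$ that contains their images and has $\rho(C)<\varepsilon$. Then
$f_C>\beta$ at these points, while $\nu(f_C)\le\alpha+\varepsilon$. So
$\Gamma(\nu)\ge\beta-\alpha$, and condition 1 fails. Next, approximate a
sequence of $\rho$-independent sets of measure $1/2$ by clopen sets $C_i$, so
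that $\rho(C_i\triangle C_j)\ge1/4$ for $i\ne j$. Then
$\nu(|f_{C_i}-f_{C_j}|)\ge(\beta-\alpha)/4$, and condition 3 fails.

\subsection{$2\Rightarrow4$ implies (L)}

Let $g$ be a measurable surjection under which no probability measure has a
diffuse image. Its coordinates form a Boolean $\sigma$-independent sequence
$\F$. The image of any $\mu$ is concentrated on its countably many point
masses, since otherwise conditioning $\mu$ on the complement of their preimage
would give a diffuse image. Thus for $\varepsilon>0$ there is a finite
$S\subseteq\Omega$ with $\mu(g\notin S)\le\varepsilon$. The brackets
$[\one_{\{g\in S'\}},\one_{\{g\in S'\cup S^c\}}]$, $S'\subseteq S$, cover $\F$
and have size at most $\varepsilon$. So $\F$ satisfies 2 but not 4.

\subsection{Parts (a)--(c)}

(a) If $\rho$ is a diffuse probability on the power set of $\Omega$ and
$g:X\to\Omega$ is a measurable surjection, choose any right inverse $\iota$ of
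$g$. The image of $\rho$ under $\iota$ is a measure on $\X$ that $g$ maps back
to $\rho$. Conversely, apply (L) to the identity map of $\Omega$, with the
power set as the $\sigma$-field of the domain.

(b) In both settings $X$ is a subset of a Polish space $Z$ (the Hilbert cube or
$[0,1]$) that is Borel isomorphic to $[0,1]$, and $\X$ consists of traces of
universally measurable sets. Suppose that no universally null set has
cardinality $\cc$. Given a measurable surjection $g$, choose $S\subseteq X$
that meets each fiber exactly once. Then $S$ has outer measure $\rho^*(S)>0$
for some diffuse Borel probability $\rho$ on $Z$. The formula
$\nu(B)=\rho^*(B\cap S)/\rho^*(S)$ defines a probability measure on $\X$ that
vanishes on every fiber of $g$. This proves (L).

Conversely, let $S\subseteq[0,1]$ be universally null and let
$\varphi:S\to\Omega$ be a bijection. Extended by a constant, $\varphi$ is a
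universally measurable surjection on $[0,1]$. A measure with diffuse image
would be diffuse and concentrated on $S$, which is impossible. For a separable
metric example, take the graph of $\varphi$ in $[0,1]\times\Omega$ with the
second projection. If a measure on the graph had a diffuse second marginal,
its first marginal would be diffuse and would give $S$ outer measure one.

(c) A Borel surjection from an analytic set onto $\Omega$ has a universally
measurable right inverse by the Jankov--von Neumann theorem
\cite[Theorem 18.1]{Kec}. The image of fair coin tossing under this inverse
verifies (L). If $X$ is compact and $g$ is Baire measurable, then
$g=g'\circ\varphi$ with $\varphi:X\to[0,1]^{\mathbb{N}}$ continuous and $g'$
Borel. Apply the previous case to $g'$ on the compact set $\varphi(X)$. Every
Borel probability on $\varphi(X)$ is the image of a Radon probability on $X$,
by the Hahn--Banach and Riesz theorems, so (L) holds.

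On these spaces all probability measures belong to $\R$. Condition 4 forces
$s\equiv0$, so Corollary \ref{cor:model} gives
$4\Rightarrow1\Leftrightarrow2\Leftrightarrow3$, and (L) gives
$3\Rightarrow4$. \qed

\section{Proof of Theorem \ref{thm:zfc}}
\label{sec:zfc}

We build a space on which every measure is absolutely continuous with respect
to one fixed measure, apart from point masses. Let $\lambda$ be the product of
the uniform distributions on $Y=\prod_{n\ge1}\{1,\dots,2^n\}$, and put
$A_{n,j}=\{y\in Y:y_n=j\}$. Let $\kappa\le\cc$ be the least cardinality of a
subset of $Y$ of positive outer $\lambda$-measure. By the isomorphism theorem
for measures \cite[Theorem 17.41]{Kec}, sets of cardinality less than $\kappa$
are null for every diffuse Borel probability on $Y$.

\subsection{Construction}

\begin{lem}
\label{lem:X}
There is $X\subseteq Y$ with $\card X=\kappa$ and $\lambda^*(X)>0$ on which no
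sequence of the functions $\one_{A_{n,j}}$ is Boolean $\sigma$-independent.
\end{lem}

\begin{proof}
Boolean $\sigma$-independence requires $\cc$ distinct points, as observed in
\cite[Appendix C]{vH}. So if $\kappa<\cc$, any nonnull set of cardinality
$\kappa$ will do. Suppose $\kappa=\cc$.

Call two points \emph{eventually different} if they agree in only finitely many
coordinates. By the Borel--Cantelli lemma, $\lambda\otimes\lambda$-almost every
pair has this property. A theorem of Mycielski \cite{Myc} states that if $\rho$
is a diffuse Borel probability on a Polish space and $E$ is a
$\rho\otimes\rho$-null relation, then there is a set of cardinality $\cc$ in
which no two distinct points are $E$-related. Hence every compact
$K\subseteq Y$ with $\lambda(K)>0$ contains $\cc$ pairwise eventually different
points.

List these compact sets as $(K_\xi)_{\xi<\cc}$, and list all sequences of
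distinct sets $A_{n,j}$ as $(D^\xi_i)_{i\in\mathbb{N}}$, $\xi<\cc$. We choose
sets $H_\xi$ and points $x_\xi$ recursively. At stage $\xi$, the sets
$$
\bigcap_{i\in I}D_i^\xi\ \setminus\ \bigcup_{i\notin I}D_i^\xi,
\qquad I\subseteq\mathbb{N}\text{ infinite},
$$
are pairwise disjoint, and there are $\cc$ choices of $I$. Let $H_\xi$ be one
of them that contains no $x_\zeta$ with $\zeta<\xi$. For each $n$ there are only
finitely many sets $A_{n,j}$, so any two points of $H_\xi$ agree in infinitely
many coordinates. Thus each $H_\zeta$ contains at most one point of an
eventually different family, and we can choose
$x_\xi\in K_\xi\setminus\bigcup_{\zeta\le\xi}H_\zeta$.

The set $X=\{x_\xi:\xi<\cc\}$ meets every $K_\xi$, so it has outer measure one
and cardinality $\kappa$. It misses every $H_\xi$, so no sequence of distinct
sets $A_{n,j}$ realizes all patterns on $X$. A sequence with repetitions is
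never independent.
\end{proof}

The next lemma, with its Fubini argument, is due in substance to Grzegorek
\cite{Grz}.

\begin{lem}
\label{lem:grz}
Every finite measure on the power set of $X$ is concentrated on a countable
set.
\end{lem}

\begin{proof}
Otherwise the power set carries a diffuse probability $\rho$. It induces a
diffuse Borel measure on $Y$, so it vanishes on sets of cardinality less than
$\kappa$. Well-order $X$ by $\preceq$ in type $\kappa$. For each $x\in X$ choose
an open set $U_x\supseteq\{y\in X:y\preceq x\}$ with
$\lambda(U_x)\le\lambda^*(X)/2$. As $Y$ has a countable base, the set
$\{(x,y):y\in U_x\}$ is a countable union of measurable rectangles in
$X\times Y$. The Borel function $y\mapsto\rho\{x:y\in U_x\}$ equals one on $X$.
Therefore
$$
\lambda^*(X)\le\int\rho\{x:y\in U_x\}\,\lambda(dy)
=\int\lambda(U_x)\,\rho(dx)\le\lambda^*(X)/2,
$$
which is absurd.
\end{proof}

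Let $\X$ consist of the traces on $X$ of the $\lambda$-measurable sets. With
$\tilde X$ a measurable hull of $X$, define the probability measure
$\mu(B\cap X)=\lambda(B\,|\,\tilde X)$. All subsets of a $\mu$-null set belong
to $\X$. By Lemma \ref{lem:grz}, the $\mu$-singular part of any probability
measure is therefore concentrated on a countable set. In other words,
\begin{equation}
\label{eq:ac}
\text{for every $\nu$ on $\X$ there is a countable $S\subseteq X$ with }
\nu(\,\cdot\setminus S)\ll\mu.
\end{equation}
Let $\F$ consist of the indicators of the sets $A_{n,j}$, and $\F'$ of the
indicators of the sets $\bigcup_{j\in J}A_{n,j}$ with $n\ge1$ and
$\card J\le n$, all restricted to $X$. Then $\F\subseteq\F'$, and $\F$ satisfies
condition 4 by Lemma \ref{lem:X}.

\subsection{The remaining properties}

Fix a probability measure $\nu$, and take $S$ as in \eqref{eq:ac}.

\emph{Both classes satisfy 3.} The sets defining $\F'$ at level $n$ are finite
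in number and have $\lambda$-measure at most $n2^{-n}$. Given $\varepsilon>0$,
absolute continuity shows that all but finitely many of these sets have
$\nu$-mass less than $\varepsilon$ outside $S$. Choose a finite $S_0\subseteq S$
with $\nu(S\setminus S_0)<\varepsilon$. Then all but finitely many members of
$\F'$ lie within $2\varepsilon$ in $L^1(\nu)$ of the indicator of a subset of
$S_0$.

\emph{$\F'$ fails 1.} Any $n$ points lie in one of its level-$n$ sets, whose
$\mu$-measure is at most $n2^{-n}/\lambda(\tilde X)$.

\emph{$\F$ satisfies 1.} Let $E_N$ be the set of pairs in $(X\setminus S)^2$
that agree in some coordinate $n\ge N$. Such agreement has
$\lambda\otimes\lambda$-probability at most $2^{1-N}$, so
$e_N:=(\nu\otimes\nu)(E_N)\to0$ by \eqref{eq:ac}. For $n\ge N$ and all $j$,
$$
\nu((X\setminus S)\cap A_{n,j})^2\le e_N,\qquad
\nu_k((X\setminus S)\cap A_{n,j})^2\le(\nu_k\otimes\nu_k)(E_N).
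$$
The last quantity tends a.s.\ to $e_N$ as $k\to\infty$, by the strong law for
bounded $U$-statistics. Moreover $\sum_{x\in S}|\nu_k\{x\}-\nu\{x\}|\to0$ a.s.,
and the finitely many sets with $n<N$ obey the law of large numbers. Hence
$\Gamma(\nu)\le\sqrt{e_N}$ for every $N$.

\emph{$\F$ fails 2.} For a nonnull set $B\in\X$, let
$J_n=\{j:\mu(B\cap A_{n,j})>0\}$. Up to a null set $B$ lies in $\prod_nJ_n$.
So $\prod_n2^{-n}\card J_n>0$, which implies $2^{-n}\card J_n\to1$. Suppose
finitely many brackets $[g_i,g_i']$ cover $\F$, and form the partition generated
by the sets $\{g_i=0\}$ and $\{g_i'=1\}$. For large $n$, some $A_{n,j}$ meets
all its nonnull cells in positive measure. So does the complement of $A_{n,j}$,
because $\lambda(A_{n,j})=2^{-n}$. A bracket containing $\one_{A_{n,j}}$ must
then have $g_i=0$ and $g_i'=1$ almost everywhere. Thus $b(\mu)=1$.

Passing from $\X$ to the Borel $\sigma$-field of $X$ leaves condition 4
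unchanged and only reduces the supply of brackets. This proves the last
assertion of Theorem \ref{thm:zfc}. \qed

\appendix

\section{Models defined by null sets}
\label{app:models}

\begin{lem}
For each $n$, let $\mathcal{K}_n$ be a family of nonempty compact subsets of
$\mathbb{R}^d$ that is compact in the Hausdorff metric. If nonempty, the set of
Borel probability measures that vanish on all members of
$\bigcup_n\mathcal{K}_n$ is an admissible model.
\end{lem}

\begin{proof}
Stability under changes of density is clear. If $\nu^i\to\nu$ weakly and
$K_i\to K$, then $\limsup_i\nu^i(K_i)\le\nu(K)$, by the portmanteau theorem
applied to closed neighborhoods of $K$. By compactness of $\mathcal{K}_n$, the
map $\nu\mapsto\sup_{K\in\mathcal{K}_n}\nu(K)$ is upper semicontinuous for the
weak topology, and hence for the finer setwise topology. Its zero set is
therefore a $G_\delta$.
\end{proof}

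For the measures that vanish on hyperplanes, let $\mathcal{K}_n$ consist of the
compact subsets of $[-n,n]^d$ that lie in a hyperplane. For packing dimension,
take the compact subsets of $[-n,n]^d$ that can be covered, for every
$0<t\le1$, by at most $nt^{-d+1/n}$ closed balls of radius $t$. These families
are closed in the Hausdorff metric, and their members have packing dimension
less than $d$. Conversely, packing dimension is the countably stabilized upper
box dimension \cite[Chapter 5]{Mat}, so every set of packing dimension less
than $d$ is covered by countably many of them.

\begin{lem}
Let $\M$ be a model on $\mathbb{R}^d$ that contains Lebesgue measure $\mu$ on
$[0,1]^d$ and whose members vanish on all Borel sets of Hausdorff dimension
zero. Then some countable class satisfies $3_\M$ but not $2_\M$.
\end{lem}

\begin{proof}
The finite disjoint families $\sigma$ of Borel subsets of $[0,1]^d$ whose
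members have diameter at most $2^{-\card\sigma}$ form a $\mu$-sieve $\Sv$.
Suppose $m(\Sv,\nu)>c>0$. Then there are $\sigma_k\in\Sv$ of strictly increasing
cardinalities $p_k$ whose unions $W_k$ have $\nu(W_k)>c$. The set
$\limsup_kW_k$ has $\nu$-measure at least $c$. It has Hausdorff dimension zero,
since $\sum_kp_k2^{-ap_k}<\infty$ for all $a>0$. So $\nu\notin\M$. Thus $\Sv$
retains no mass from any member of $\M$, and Proposition \ref{prop:converse}
supplies the class.
\end{proof}

\end{document}
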